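# AVERAGE AND SHRINK: AN ELEMENTARY PROOF OF VALID INFERENCE FOR BEST LLM JUDGE IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Choosing among LLM judges requires human labels, and the Weighted Pairwise Discrepancies (WPD) procedure uses a pilot sample to decide which labels to collect. Its main guarantee states that the learned allocation approaches a unique oracle, the best judge is selected consistently, and the accuracy estimates admit valid normal inference. The existing proof uses Lagrange multipliers, a quadratic-growth inequality, and a martingale central limit theorem. We prove the full theorem with none of these tools. Given two distinct feasible designs, average their odds of skipping each item and shrink the average slightly. The result is strictly under budget and strictly better than the worse of the two. This one observation gives uniqueness of the oracle, reduces the learned allocation to a fixed number of values, and forces those values to converge. Inference then concerns a sum of bounded independent variables. The same observation also handles general evaluation scores.

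## 1 INTRODUCTION

### 1.1 Motivation and contributions

A single human label grades every candidate judge on an item, but it helps to compare only those judges that disagree there. The WPD procedure of Anonymous (2026), which we call the source paper, exploits this fact. It estimates accuracy gaps from a uniform pilot and then solves a minimax problem for the remaining labeling probabilities. Theorem 6.3 of that paper justifies the resulting selection and confidence intervals.

The difficulty lies in the learned allocation. It solves a random optimization problem whose dimension grows with the number of items and whose objective is not strictly convex. The source paper therefore solves the limiting problem through its dual, and uses the solution to bound the distance from any nearly optimal design to the oracle. We show that the limiting problem need not be solved at all.

On the optimization side, we prove one short lemma and apply it three times, for uniqueness, symmetry, and convergence. Its inequalities are strict, so they survive the errors in the pilot estimates.

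On the probability side, we fix the pilot at the outset. The allocation argument becomes deterministic, and the second-stage terms become independent. The table compares the two proofs, with equation numbers referring to the source paper.

| Step | Source paper | This paper |
|---|---|---|
| Unique oracle | Slater and KKT conditions, positivity of the budget multiplier, clipped square-root formula | Lemma 4.1 |
| Allocation convergence | Quadratic growth (23) in three cases, a perturbed oracle, a Lagrangian comparison, and an iterated limit | Lemma 4.1 twice and a convergent subsequence |
| Covariance limit | Decomposition (27) and a further sampling-variance calculation | Limit of a finite sum |
| Normality | Martingale central limit theorem | Product of characteristic functions |

Appendices A.1 and A.2 contain the whole proof and invoke no result of the source paper. The argument does not produce the square-root formula, which is a separate result there (Lemma 6.1).

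### 1.2 Related literature

**Best-judge identification.** The closest work is the source paper, whose proof is the only earlier one we know. The procedure, assumptions, and theorem are due to its authors. We also retain their elementary steps: the pilot variance bound, the reason the optimal value is positive, and the two error identities in (13).

**Optimal allocation.** Passing to reciprocal sample sizes, so that variances become linear and cost becomes strictly convex, is classical in multivariate survey design (Kokan & Khan, 1967; Bethel, 1989). Our odds are these reciprocals shifted by one. Deducing continuity of an optimizer from uniqueness and compactness is the idea behind the maximum theorem (Berge, 1963), which is a standard tool in best-arm identification (Degenne & Koolen, 2019; Jourdan et al., 2022). Our contribution is to combine these ideas in one lemma that also deals with the growing dimension and the moving constraint.

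**Inference under two-phase sampling.** Conditioning on the first phase is an established route to asymptotic normality (Chen & Rao, 2007). Wang & Xi (2026) use it for Poisson sampling with a pilot-learned rule that is assumed to vary smoothly with an estimated parameter. For WPD, stability of the rule is the main thing to be proved.

## 2 PROBLEM SETUP

This section recalls the WPD procedure. There are $N$ fixed items and $M\ge2$ judges. Item $i$ has known predictions $\mathbf g_i=(g_{i1},\dots,g_{iM})\in\{0,1\}^M$ and a human label $Y_i\in\{0,1\}$. Put
$$\boldsymbol I(g,y)=(\mathbf 1\{g_j=y\})_{j=1}^M,\qquad \boldsymbol I_i=\boldsymbol I(\mathbf g_i,Y_i),\qquad \mu=\frac1N\sum_{i=1}^N\boldsymbol I_i.$$
The best judge is $b=\arg\max_j\mu_j$. Its gaps are $\Delta_c=\mu_b-\mu_c$, and $\Delta_{\min}=\min_{c\ne b}\Delta_c$. The labeling budget is $B$.

**Stage 1: Pilot labeling.** A set $\mathcal P$ of $B_1<B$ items is labeled, leaving $n=N-B_1$ items. Let $\widehat\mu^{(1)}$ be the average of $\boldsymbol I_i$ over $\mathcal P$, and let $\widehat b_1$ index a largest coordinate. For a threshold $\kappa_{B_1}>0$, set $\widehat\Delta_c=\max\{\widehat\mu^{(1)}_{\widehat b_1}-\widehat\mu^{(1)}_c,\kappa_{B_1}\}$.

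**Stage 2: Optimized labeling.** Write $\rho_{2,N}=(B-B_1)/n$ and take $0<\varepsilon<\rho_{2,N}$. The labeling probabilities $\widehat\pi$ solve
$$\min_{\pi\in[\varepsilon,1]^n}\ \max_{c\ne\widehat b_1}\frac1{N^2\widehat\Delta_c^2}\sum_{i\notin\mathcal P}(\pi_i^{-1}-1)\mathbf 1\{g_{i\widehat b_1}\ne g_{ic}\}\quad\text{subject to}\quad\frac1n\sum_{i\notin\mathcal P}\pi_i\le\rho_{2,N}.\tag{1}$$
Let $R_i$ indicate that item $i\notin\mathcal P$ is labeled.

**Estimation and inference.** The estimators are
$$\widehat\mu=\frac1N\Big\{\sum_{i\in\mathcal P}\boldsymbol I_i+\sum_{i\notin\mathcal P}\frac{R_i}{\widehat\pi_i}\boldsymbol I_i\Big\},\qquad\widehat\Sigma_N=\frac1N\sum_{i\notin\mathcal P}\frac{R_i(1-\widehat\pi_i)}{\widehat\pi_i^2}\boldsymbol I_i\boldsymbol I_i^\top,\tag{2}$$
and the selected judge is $\widehat b=\arg\max_j\widehat\mu_j$. The Wald interval for $u^\top\mu$ is $u^\top\widehat\mu\pm z_{1-\eta/2}(u^\top\widehat\Sigma_Nu/N)^{1/2}$, where $z_{1-\eta/2}$ is a standard normal quantile. Taking $u=e_j$ gives a marginal interval, and $u=e_j-e_k$ gives a pairwise one. For pairwise intervals the source paper also uses
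$$S_N=\frac1N\sum_{i\notin\mathcal P}(\widehat\pi_i^{-1}-1)\boldsymbol I_i\boldsymbol I_i^\top\tag{3}$$
in place of $\widehat\Sigma_N$, since $(u^\top\boldsymbol I_i)^2=\mathbf 1\{g_{ij}\ne g_{ik}\}$ is then known. We treat both versions.

## 3 LABELING OBJECTIVE IN ODDS COORDINATES

This section puts the learned and oracle problems in a common form. Represent a probability $\pi\in[\varepsilon,1]$ by the odds of skipping the item,
$$x=\pi^{-1}-1\in[0,L],\qquad L=\varepsilon^{-1}-1.$$
An *allocation problem* consists of a probability measure $Q$, a finite vector $W=(W_c)$ of bounded nonnegative measurable weights, and a budget $\rho$. A *design* is a measurable function $x$ with values in $[0,L]$. Its objective and cost are
$$F(x)=\max_c\mathbb E_Q[W_cx],\qquad C(x)=\mathbb E_Q\Big[\frac1{1+x}\Big].\tag{4}$$
A design is *feasible* if $C(x)\le\rho$, and the task is to minimize $F$ over feasible designs. In these coordinates $F$ is convex and positively homogeneous, while $C$ is strictly convex.

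**The learned problem.** When $\widehat b_1=b$, problem (1) has this form up to a positive factor in the objective. Here $Q$ is uniform on the $n$ remaining items, $W_c(i)=(\Delta_{\min}/\widehat\Delta_c)^2\mathbf 1\{g_{ib}\ne g_{ic}\}$, and $\rho=\rho_{2,N}$. We write $\widehat x_i=\widehat\pi_i^{-1}-1$.

**The oracle problem.** The limiting problem is posed on prediction patterns $g\in\{0,1\}^M$, with
$$Q(\{g\})=p_g,\qquad W_c(g)=\delta_c^{-2}\mathbf 1\{g_b\ne g_c\},\qquad\rho=\rho_2.\tag{5}$$
The limits $p_g$, $\delta_c$, and $\rho_2$ are specified next. This is problem (22) of the source paper.

## 4 THEORETICAL INVESTIGATION

This section states the results, which are proved in Appendix A. We let $N\to\infty$ with $M$ and $\varepsilon$ fixed. All randomness comes from the labeling procedure, and $\mathcal F_1$ denotes the first-stage information, including any randomness used to solve (1). The four assumptions are those of the source paper.

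**Assumption 1** (Separation). The index $b$ does not depend on $N$, and $\Delta_{\min}>0$ for large $N$. Moreover $B_1\Delta_{\min}^2\to\infty$, $\kappa_{B_1}=o(\Delta_{\min})$, and $\Delta_c/\Delta_{\min}\to\delta_c\in[1,\infty)$ for $c\ne b$.

**Assumption 2** (Sampling). The set $\mathcal P$ is uniform among subsets of size $B_1$, where $B_1\to\infty$ and $B_1/N\to\rho_1\in[0,1)$. The vector $\widehat\pi$ is an $\mathcal F_1$-measurable solution of (1). Given $\mathcal F_1$, the $R_i$ are independent with laws $\mathrm{Bernoulli}(\widehat\pi_i)$.

**Assumption 3** (Frequencies and budget). Each pair $(g,y)$ has a limiting frequency $p_{g,y}$ among the $(\mathbf g_i,Y_i)$, and $\rho_{2,N}\to\rho_2$. With $p_g=p_{g,0}+p_{g,1}$ and $\mathbf 0,\mathbf 1$ denoting the unanimous patterns, $\varepsilon<\rho_2<1-(1-\varepsilon)(p_{\mathbf 0}+p_{\mathbf 1})$.

The oracle problem minimizes a continuous function over a compact set containing $x\equiv L$, so it has a solution. Fix any solution $x^*$, put $\pi^*=1/(1+x^*)$ and $\pi_i^*=\pi^*(\mathbf g_i)$, and define
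$$\Sigma=(1-\rho_1)\sum_{g,y}p_{g,y}\,x^*(g)\,\boldsymbol I(g,y)\boldsymbol I(g,y)^\top.\tag{6}$$

**Assumption 4** (Nondegeneracy). $\Sigma\succ0$.

The following lemma is the only optimization result we need.

**Lemma 4.1** (Average and shrink). *Consider an allocation problem with*
$$\rho<1-(1-\varepsilon)\,Q(W=0).\tag{7}$$
*Let $x$ and $x'$ be feasible designs with $F(x')\le F(x)$ and $Q(x\ne x')>0$. Then for some $\theta\in(0,1)$, the design $z=\theta(x+x')/2$ satisfies*
$$C(z)<\rho\qquad\text{and}\qquad F(z)<F(x).$$
*In particular, any two optimal designs agree $Q$-almost everywhere.*

Averaging saves some budget, and shrinking spends part of the saving to improve all comparisons at once. There is thus no need to know which comparisons are hardest. The lemma leads to Theorem 6.3 of the source paper.

**Theorem 4.2** (Learned allocation and valid inference). *Suppose Assumptions 1–4 hold. Then $\pi^*(g)$ is uniquely determined whenever $p_g>0$, and*
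$$\frac1N\sum_{i\notin\mathcal P}|\widehat\pi_i-\pi_i^*|\xrightarrow{p}0,\qquad\Pr(\widehat b=b)\to1,\tag{8}$$
$$\sqrt N(\widehat\mu-\mu)\xrightarrow{d}\mathcal N_M(0,\Sigma),\qquad\widehat\Sigma_N\xrightarrow{p}\Sigma.\tag{9}$$
*The coverage of each marginal and pairwise interval in Section 2 tends to $1-\eta$.*

Appendix A.4 of the source paper extends the theorem to general scores, and the lemma applies there too. Replace $\boldsymbol I_i$ throughout by a fixed score vector $\boldsymbol\ell_i\in[0,1]^M$, and replace the indicator in (1) by an $\mathcal F_1$-measurable coefficient $\widehat A_{ic}\ge0$. Suppose there are deterministic vectors $A_i\in[0,1]^{M-1}$ for which
$$D_N=\frac1N\sum_{i\notin\mathcal P}\max_{c\ne b}|\widehat A_{ic}-A_{ic}|\xrightarrow{p}0,$$
where we set $D_N=0$ if $\widehat b_1\ne b$.

**Proposition 4.3** (General scores). *In this setting, suppose Assumptions 1–2 hold, the empirical law of $(A_i,\boldsymbol\ell_i)_{i\le N}$ converges weakly to $H$, and $\rho_{2,N}\to\rho_2\in(\varepsilon,\,1-(1-\varepsilon)H(A=0))$. Then the allocation problem on the law of $A$, with weights $A_c/\delta_c^2$ and budget $\rho_2$, has an almost everywhere unique solution $x^*$. Moreover $\Pr(\widehat b=b)\to1$, and (9) holds with*
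$$\Sigma=(1-\rho_1)\,\mathbb E_H[x^*(A)\boldsymbol\ell\boldsymbol\ell^\top].$$
*If $\Sigma\succ0$, the Wald intervals have limiting coverage $1-\eta$. The first limit in (8) holds with $\pi_i^*=1/\{1+x^*(A_i)\}$ for every continuous version of $x^*$.*

The source paper states the last limit for one continuous version, given by its square-root formula. We do not rederive that formula.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. It has not been refereed or formally verified.

## A PROOFS

### A.1 Proof of Lemma 4.1

*Proof.* We have $F(x)>0$. Otherwise $x=0$ almost everywhere on $\{W\ne0\}$, so $C(x)\ge Q(W\ne0)+\varepsilon Q(W=0)>\rho$ by (7).

Let $m=(x+x')/2$. Convexity of $F$ gives $F(m)\le F(x)$, and strict convexity of $t\mapsto1/(1+t)$ gives $C(m)<\rho$. Choose $\theta$ with $C(m)/\rho<\theta<1$. Then $\theta m$ takes values in $[0,L]$, and since $1+\theta m\ge\theta(1+m)$,
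$$C(\theta m)\le C(m)/\theta<\rho,\qquad F(\theta m)=\theta F(m)\le\theta F(x)<F(x).\qquad\square$$

### A.2 Proof of Theorem 4.2

#### A.2.1 Consistency of the allocation

*Proof.* **Fixing the pilot.** For fixed item values in $[0,1]$, the pilot average is unbiased for the full average and has variance at most $1/B_1$. Its error is therefore $O_p(B_1^{-1/2})$. The same holds for the average over the remaining items, whose error is $-B_1/n=O(1)$ times the pilot error.

Let $r_N=\|\widehat\mu^{(1)}-\mu\|_\infty$, and let $\widehat p_{g,y}$ and $\widehat p_g$ be the frequencies among the remaining items. By Assumptions 1–3,
$$T_N:=\frac{r_N}{\Delta_{\min}}+\max_{g,y}|\widehat p_{g,y}-p_{g,y}|\xrightarrow{p}0.\tag{10}$$
Choose constants $t_N\to0$ with $\Pr(T_N\le t_N)\to1$, and call a first-stage outcome *typical* if $T_N\le t_N$.

It suffices to prove each limit conditionally, along an arbitrary sequence of typical outcomes. Indeed, if a conditional probability or characteristic function has the same limit along every such sequence, it converges uniformly over typical outcomes. Being bounded, it then has an expectation with that limit.

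Fix such a sequence for the rest of the proof, so that only the $R_i$ are random. Eventually $2r_N<\Delta_{\min}$, which gives $\widehat b_1=b$ and $|\widehat\Delta_c-\Delta_c|\le2r_N+\kappa_{B_1}=o(\Delta_{\min})$. Hence, deterministically,
$$\widehat\Delta_c/\Delta_{\min}\to\delta_c,\qquad\widehat p_{g,y}\to p_{g,y},\qquad\rho_{2,N}\to\rho_2.\tag{11}$$

**Uniqueness.** In the oracle problem, $W(g)=0$ exactly when $g\in\{\mathbf 0,\mathbf 1\}$. Assumption 3 thus gives (7), and Lemma 4.1 shows that $x^*(g)$ is unique whenever $p_g>0$.

**Symmetry.** By (11), $\rho_{2,N}<1-(1-\varepsilon)(\widehat p_{\mathbf 0}+\widehat p_{\mathbf 1})$ for large $N$. This is (7) for the learned problem, so Lemma 4.1 shows that $\widehat x$ is its only solution. Exchanging the odds of two items with the same pattern changes neither objective nor cost, so those odds must be equal. Thus $\widehat x_i=x_N(\mathbf g_i)$ for some $x_N$ in the fixed compact cube $K=[0,L]^{\{0,1\}^M}$.

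**Convergence.** For a design $x\in K$, the learned problem has objective and cost
$$F_N(x)=\max_{c\ne b}\frac{\Delta_{\min}^2}{\widehat\Delta_c^2}\sum_{g:\,g_b\ne g_c}\widehat p_g\,x(g),\qquad C_N(x)=\sum_g\frac{\widehat p_g}{1+x(g)}.$$
By (11), these converge uniformly on $K$ to the oracle objective $F$ and cost $C$.

Let $x$ be the limit of any convergent subsequence of $(x_N)$. Then $C(x)\le\rho_2$, so $F(x^*)\le F(x)$. Suppose $x(g)\ne x^*(g)$ for some $g$ with $p_g>0$. Lemma 4.1 supplies $z\in K$ with $C(z)<\rho_2$ and $F(z)<F(x)$. Far along the subsequence,
$$C_N(z)<\rho_{2,N}\qquad\text{and}\qquad F_N(z)<F_N(x_N),$$
contradicting the optimality of $x_N$. By compactness, $x_N(g)\to x^*(g)$ whenever $p_g>0$.

For all other patterns $\widehat p_g\to0$, and the odds are bounded. Since $t\mapsto1/(1+t)$ is 1-Lipschitz on $[0,L]$, we obtain
$$\begin{aligned}\frac1N\sum_{i\notin\mathcal P}|\widehat\pi_i-\pi_i^*|&\le\sum_g\widehat p_g\,|x_N(g)-x^*(g)|\to0,\\ S_N&=\frac nN\sum_{g,y}\widehat p_{g,y}\,x_N(g)\,\boldsymbol I(g,y)\boldsymbol I(g,y)^\top\to\Sigma.\end{aligned}\tag{12}$$

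#### A.2.2 Asymptotic normality and variance estimation

With the pilot still fixed, the variables $\xi_i=R_i/\widehat\pi_i-1$ are independent, with mean zero, variance $\widehat x_i$, and $|\xi_i|\le1/\varepsilon$. From (2) and (3),
$$\sqrt N(\widehat\mu-\mu)=\frac1{\sqrt N}\sum_{i\notin\mathcal P}\xi_i\boldsymbol I_i,\qquad\widehat\Sigma_N-S_N=\frac1N\sum_{i\notin\mathcal P}\xi_i\widehat x_i\boldsymbol I_i\boldsymbol I_i^\top.\tag{13}$$
Each entry of $\widehat\Sigma_N-S_N$ has mean zero and variance at most $L^3/N$. Together with (12), this gives $\widehat\Sigma_N\xrightarrow{p}\Sigma$.

For fixed $u\in\mathbb R^M$, Taylor expansion shows that the characteristic function of $\sqrt N(\widehat\mu-\mu)$ at $u$ is
$$\prod_{i\notin\mathcal P}\Big\{1-\frac{\widehat x_i(u^\top\boldsymbol I_i)^2}{2N}+O(N^{-3/2})\Big\}=\exp\Big\{-\tfrac12u^\top S_Nu+O(N^{-1/2})\Big\}\to e^{-u^\top\Sigma u/2}.$$
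The remainders are uniform in $i$ because $\xi_i$ and $\boldsymbol I_i$ are uniformly bounded. This proves (9).

**Selection and coverage.** A selection error requires $\sqrt N\|\widehat\mu-\mu\|_\infty\ge\sqrt N\Delta_{\min}/2$. The left side is $O_p(1)$ by (9), and the right side diverges because $N\ge B_1$. This completes (8).

Finally, Assumption 4 gives $u^\top\Sigma u>0$ for $u\ne0$. Both $u^\top\widehat\Sigma_Nu$ and $u^\top S_Nu$ converge to this value, so Slutsky's theorem gives limiting coverage $1-\eta$ for either interval. $\square$

### A.3 Extension to non-binary labels

This subsection is not needed for Theorem 4.2. With infinitely many item types, we take limits of empirical laws in place of vectors in $K$.

*Proof of Proposition 4.3.* **The oracle.** The feasible designs form a nonempty, bounded, closed, convex subset of $L^2$ of the law of $A$. This set is weakly compact, and $F$ is a maximum of finitely many continuous linear functionals. A minimizer $x^*$ therefore exists, and Lemma 4.1 gives uniqueness.

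**Fixing the pilot.** Let $H_N$ be the empirical law of $(A_i,\boldsymbol\ell_i)_{i\notin\mathcal P}$, and enumerate the monomials in these coordinates as $f_1,f_2,\dots$. Replace the frequency term in (10) by
$$D_N+\sum_{k\ge1}2^{-k}\Big|\int f_k\,d(H_N-H)\Big|.$$
The pilot variance bound applies to every score and every monomial, so again $T_N\xrightarrow{p}0$. Fix a typical sequence. Then $H_N\to H$ weakly, because polynomials are uniformly dense in the continuous functions on the cube. As before, $\widehat b_1=b$ eventually and $\widehat\Delta_c/\Delta_{\min}\to\delta_c$. The rescaled learned objective is therefore
$$\max_{c\ne b}\frac1{\delta_c^2n}\sum_{i\notin\mathcal P}A_{ic}x_i+o(1),$$
uniformly over $x\in[0,L]^n$.

**Allocation consistency.** The empirical laws of $(A_i,\boldsymbol\ell_i,\widehat x_i)_{i\notin\mathcal P}$ are supported on a fixed compact set, so they are relatively compact. Let $(A,\boldsymbol\ell,X)$ have any subsequential limit law, and define $F$ and $C$ on this space by (4) with $W_c=A_c/\delta_c^2$. Then $X$ is feasible. The design $\mathbb E[X\mid A]$ has the same objective and, by Jensen's inequality, no larger cost. Hence $F(x^*(A))\le F(X)$.

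Suppose $X\ne x^*(A)$ with positive probability. By Lemma 4.1, some design $\theta\{X+x^*(A)\}/2$ has cost below $\rho_2$ and objective below $F(X)$. Both functionals are continuous in $L^1$, so these strict inequalities persist when $x^*$ is replaced by a sufficiently close continuous function $f$ with values in $[0,L]$. By weak convergence, the item design $\theta\{\widehat x_i+f(A_i)\}/2$ is then feasible and strictly better than $\widehat x$ far along the subsequence. This is a contradiction.

The empirical laws therefore converge to the law of $(A,\boldsymbol\ell,x^*(A))$. Integrating $X\boldsymbol\ell\boldsymbol\ell^\top$ gives $S_N\to\Sigma$. For a continuous version of $x^*$, integrating $|X-x^*(A)|$ gives the first limit in (8).

**Estimation and inference.** Appendix A.2.2 applies with $\boldsymbol\ell_i$ in place of $\boldsymbol I_i$, since it uses these vectors only through their membership in $[0,1]^M$ and the limit $S_N\to\Sigma$. $\square$
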